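# A Short Proof of Fast Leader Election under a Smoothed Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smoothed population protocol model of Schwartzman and Sudo, an adaptive adversary proposes each interaction, and with probability $p\in(0,1]$ the proposal is replaced by a uniformly random one. Each interaction comes with one fair random bit, and the $n$ agents know $n$ and $p$ up to constant factors. Schwartzman and Sudo showed that a leader can be elected in $O(p^{-2}n\log^3 n)$ steps with $O(\log^2 n\cdot\log(n/p))$ states, by first constructing a phase clock.

We give a short, self-contained proof in the same model. It needs no phase clock, only that a round eliminates one of two given leaders with constant probability. It also gives better bounds: $O(p^{-1}n\log^2 n)$ steps, with high probability and in expectation, using $O(\log n\cdot\log(n/p))$ states. Their phase clock theorem follows from the same lemmas, with its upper bound improved by a factor of $p^{-1}$.

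## 1 Introduction

A population protocol [4] is run by $n$ anonymous finite-state agents. In each step a scheduler picks an ordered pair of agents, and the two update their states. In the *leader election* problem, the population must reach a configuration in which exactly one agent is a leader and no output can change again. Fast protocols for this problem usually assume that the pairs are uniformly random.

**The smoothed model.** Schwartzman and Sudo [9] weakened this assumption, in the spirit of smoothed analysis [10]. Their scheduler $\Gamma_s$ makes a random choice with probability $p$ and otherwise obeys an adaptive adversary. Agents receive one fair bit per interaction and have constant-factor estimates of $n$ and $p$.

They proved that a leader can still be elected in $O(p^{-2}n\log^3 n)$ steps with $O(\log^2 n\cdot\log(n/p))$ states. The core of their proof is a *phase clock* whose rounds last, with high probability, between $\Omega(p^{-1}n\log^2 n)$ and $O(p^{-2}n\log^2 n)$ steps.

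**Our results.** We prove both statements, under the same assumptions and for every $p\in(0,1]$.

- Leader election can be solved in $O(p^{-1}n\log^2 n)$ steps, with high probability and in expectation, with $O(\log n\cdot\log(n/p))$ states (Theorem 9).
- The clock of [9], with its free constants taken large enough, has rounds of $\Theta(p^{-1}n\log^2 n)$ steps, each with high probability (Theorem 6).

The first result does not use the second. We do not treat the variant without random bits from the appendix of [9].

**Our approach.** The clock of [9] advances by a *minute* when some agent flips a long run of heads. A single minute is unreliable, so [9] groups $\Theta(\log n)$ minutes into an hour, proves that hours are synchronized with high probability, and then tracks the number of leaders from hour to hour. Two observations shorten this argument.

First, the election does not need reliable rounds. We hold one coin-tossing round per minute and follow one fixed pair of leaders. Each minute eliminates one of the two with probability at least $1/8$, and a bad minute does no harm. A union bound over pairs finishes the proof. This removes the hours, their modular implementation, and the drift analysis of the number of leaders. It also means that estimates with constant probability suffice, and Markov's inequality and the union bound supply all of them.

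Second, to show that the clock advances, we do not count the attempts made by each agent. We sample the attempts in advance, in the order in which they start, so it no longer matters who makes them. Adversarial steps then count as progress too, which saves the factor $p^{-1}$.

### 1.1 Related Work

The closest work is [9], and we know of no later proof or improvement of its results. Our Algorithm 1 is their clock written with one counter for hours and minutes, and the union bound in Lemma 3 is theirs. Algorithm 2 adapts their election so that it runs on minutes.

The other ingredients also have precedents. The rule that demotes one of two leaders when they meet comes from [4], and the use of epidemics and phase clocks from [5]. Rounds in which leaders toss coins and heads eliminates tails appear in [2, 8, 11]. Storing just the current round's coin together with the round number resembles the elimination phases of Berenbrink, Giakkoupis and Kling [6]. Following a pair of leaders and taking a union bound is a standard device; see, for example, [1, 12].

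Chor, Israeli and Li [7] used rare random advances to defeat an adversarial scheduler in shared memory. Alistarh, Rybicki and Voitovych [3] use runs as clocks for leader election on graphs under a random scheduler. Their running time, like ours, is the broadcast time multiplied by $O(\log n)$.

## 2 Preliminaries

### 2.1 Population protocols and the scheduler

There are $n\ge2$ agents. Before each step, the adversary sees the entire history and proposes an ordered pair of distinct agents. With probability $p$, this pair is replaced by a uniformly random one. The resulting pair $(u,v)$ interacts, with $u$ as *initiator* and $v$ as *responder*. The transition may use one fresh fair coin, which we say is *flipped by $u$*. Time $t$ is the moment after step $t$.

We use only two properties of $\Gamma_s$:

- Given the history, each ordered pair interacts next with probability at least $p/(n(n-1))$.
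- Given the history and the pair, the coin is fair.

As in [9], the protocol may depend on values $n',p'$ with $n\le n'=O(n)$ and $p\ge p'=\Omega(p)$. Logarithms are binary. *With high probability* means with probability $1-O(n^{-\alpha})$, where $\alpha\ge1$ is an arbitrary constant fixed in advance. We set
$$S=\lceil\log(n'\log n'/p')\rceil+14,\qquad W=2^{S-7},\qquad D=2^{S+4}+2W .$$
Then $S=O(\log(n/p))$, $W\ge128\,p^{-1}n\log n$, and both $W$ and $D$ are $O(p^{-1}n\log n)$.

### 2.2 Leader election

Every agent outputs *leader* or *follower*, and all agents start in the same state. The *stabilization time* is the first time at which there is exactly one leader and no continuation of the execution can change any output. It must be finite with probability 1.

### 2.3 One-way epidemic

Suppose each agent holds a *key* from a totally ordered set, keys never decrease, and after each interaction the initiator's key is at least the responder's. A *window* is a sequence of $W$ consecutive steps. It is *good* if

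- (a) at its end, every key is at least the largest key present at its start, and
- (b) every agent flips tails at least once during it.

**Lemma 1.** *Given any history, the next window is good with probability at least $31/32$.*

*Proof.* Call an agent informed if its key is at least the largest key at the start of the window. While $i$ agents are informed, a step informs another with probability at least $p\,i(n-i)/(n(n-1))$. The expected time to inform everyone is therefore at most
$$\sum_{i=1}^{n-1}\frac{n(n-1)}{p\,i(n-i)}=\frac{2(n-1)}{p}\sum_{i=1}^{n-1}\frac1i\le \frac{2n\log n}{p}\le\frac W{64}.$$
By Markov's inequality, (a) fails with probability at most $1/64$.

In each step, a given agent flips tails with probability at least $p/(2n)$. So (b) fails with probability at most $ne^{-pW/(2n)}\le 1/64$. ∎

### 2.4 Repeated trials

**Lemma 2.** *Suppose each of $4m$ trials succeeds with probability at least $1/2$, given the outcomes of the earlier ones. Then fewer than $m$ succeed with probability at most $(2/3)^m$.*

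*Proof.* The number $X$ of successes satisfies $E[2^{-X}]\le(3/4)^{4m}$. By Markov's inequality, $\Pr[X<m]\le2^m(3/4)^{4m}\le(2/3)^m$. ∎

## 3 A clock for $\Gamma_s$

### 3.1 The algorithm

An adversary can speed up a clock that counts an agent's own interactions by scheduling that agent repeatedly. The clock of [9] waits instead for some agent to flip $S$ heads in a row.

Each agent has variables $\mathit{second}\in\{0,\dots,S-1\}$ and $\mathit{minute}\in\{0,\dots,K\}$, both initially 0. The limit $K$ is chosen later and may be infinite.

**Algorithm 1: Clock.** On interaction $(u,v)$, if $u.\mathit{minute}<K$:

```
1  if the flip is heads then u.second ← u.second + 1 else u.second ← 0
2  if u.second = S or u.minute < v.minute then
3      u.minute ← max{u.minute + 1, v.minute};  u.second ← 0
```

The key of an agent is the pair $(\mathit{minute},\mathit{mark})$, ordered lexicographically. The bit $\mathit{mark}$ is used in Section 4, and is always 0 when the clock runs alone. In either case, at the end of a good window every agent has reached the largest minute present at its start.

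The largest minute grows by at most one per step. Let $T_k$ be the first time at which some agent is in minute $k$. We say that minute $k$ *opens* at time $T_k$.

### 3.2 Analysis

**Minutes are usually not too short.** Call minute $k<K$ *calm* if the three consecutive windows following $T_k$ are good and $T_{k+1}>T_k+3W$.

**Lemma 3.** *Given any history up to $T_k$, where $k<K$, minute $k$ is calm with probability at least $7/8$.*

*Proof.* The agent that opens minute $k+1$ cannot have copied that value. It entered minute $k$ no earlier than $T_k$, with $\mathit{second}=0$, so it flipped $S$ heads in a row after $T_k$.

For any given step, the probability that its initiator flips heads then and in its next $S-1$ flips is at most $2^{-S}$. Hence $T_{k+1}\le T_k+3W$ has probability at most $3W2^{-S}=3/128$. By Lemma 1, all three windows are good except with probability $3/32$. Finally, $3/128+3/32<1/8$. ∎

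**Minutes are usually not too long.**

**Lemma 4.** *Given any history in which the largest minute is $k<K$, minute $k+1$ opens within the next $D$ steps with probability at least $1/2$.*

*Proof.* Let $m=2^{S+1}$. Split the $D$ steps into a first window, a middle part of $8m$ steps, and a last window.

We generate the coins after the first window as follows. Draw a sequence of independent *strings*, each consisting of fair flips up to and including the first tail. An initiator that holds no unread symbols is dealt the next string in the sequence. It then reads its flip from the string it holds. Unread symbols are hidden from the adversary. Given everything read so far, the next symbol read is fair, so the execution has the correct distribution.

A string begins with $S$ heads with probability $2^{-S}$, and its expected length is 2. Consider three events:

1. One of the first $m$ strings begins with $S$ heads. This fails with probability $(1-2^{-S})^m\le e^{-2}$.
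2. The first $m$ strings have total length at most $8m$. This fails with probability at most $1/4$, by Markov's inequality.
3. The first and last windows are good. This fails with probability at most $1/16$, by Lemma 1.

All three hold with probability more than $1/2$. Suppose they do. The middle part reads $8m$ symbols, so the first $m$ strings are all dealt by its end. In the last window every agent flips tails, so all these strings are read completely. Thus some agent flips $S$ heads in a row after the first window.

If minute $k+1$ did not open during the $D$ steps, this agent would be in minute $k$ throughout its run. Its $\mathit{second}$ would then reach $S$ and open minute $k+1$, a contradiction. ∎

**Corollary 5.** *Each $T_k$ with $k\le K$ is finite with probability 1. If $k+m\le K$, then*
$$\Pr[T_{k+m}-T_k>4mD]\le(2/3)^m .$$

*Proof.* Finiteness follows by applying Lemma 4 repeatedly. For the bound, apply Lemma 2 to the $4m$ blocks of $D$ steps that follow $T_k$. A block succeeds if a minute opens during it, or if minute $K$ is already open. ∎

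**The phase clock.** The rest of this section is not needed for leader election. Let $K=\infty$, let $M=4\lceil2\alpha\log n'\rceil$, and let each agent output $\mathit{hour}=\lfloor\mathit{minute}/M\rfloor$. Storing $\mathit{hour}$ and $\mathit{minute}\bmod M$ separately gives exactly the phase clock algorithm of [9]. Besides the hour counter, which is unbounded there too, it uses $SM=O(\log n\cdot\log(n/p))$ states.

Following [9], the *length* of round $i$ is the number of steps for which all agents are in hour $i$ together. Its *stretch* is $T_{(i+1)M}-T_{iM}$, which is at least its length.

**Theorem 6.** *Let $p\in(0,1]$, and run this clock under $\Gamma_s$. For each $i\ge0$, with high probability, round $i$ has length at least $MW/2$ and stretch at most $4MD$. Both quantities are $\Theta(p^{-1}n\log^2 n)$.*

*Proof.* The stretch bound is Corollary 5 with $m=M$.

Whether minute $k$ is calm is determined by time $T_{k+1}$. So by Lemmas 2 and 3, at least $M/4$ minutes of hour $i$ are calm, except with probability $(2/3)^{M/4}\le n^{-\alpha}$. In a calm minute, all agents are in that minute throughout its second and third windows. The length is therefore at least $2W\cdot M/4$. ∎

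The proof also works for any larger multiple $M$ of 4, so the constant in the lower bound is adjustable, as [9] requires.

## 4 Leader election

We run the clock with $K=1+\lceil6(\alpha+2)\log n'\rceil$. After entering a new minute, a leader uses its next flip as a ballot, and heads *marks* it for that minute. Marks spread among agents in the same minute. A leader that receives its mark from another agent becomes a follower.

Each agent has three further bits. The output bit $\mathit{leader}$ is initially 1, and $\mathit{mark}$ and $\mathit{tick}$ are initially 0. (The proofs work equally for any nonempty set of initial leaders.) Recall that $\mathit{key}=(\mathit{minute},\mathit{mark})$.

**Algorithm 2: Leader election.** On interaction $(u,v)$:

```
1  if u.leader and u.tick and the flip is heads then u.mark ← 1
2  run Algorithm 1 with the same flip;  u.tick ← (u.minute has just changed)
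3  if u.tick then u.mark ← 0
4  if key(u) < key(v) then { u.mark ← 1;  u.leader ← 0 }
5  if u.leader then v.leader ← 0
```

After line 2 we have $u.\mathit{minute}\ge v.\mathit{minute}$. So line 4 applies only when both agents are in the same minute and only $v$ is marked, and it makes their keys equal. A mark is cleared only when the minute increases. The keys therefore satisfy the assumptions of Section 2.3, and the results of Section 3 apply.

**Correctness.** The next lemma holds for every schedule and every outcome of the coins.

**Lemma 7.** *There is always a leader.*

*Proof.* We show that there is always a leader $w$ whose key is at least that of every marked agent. Initially no agent is marked, so any leader will do.

- Line 1 marks a leader $u$. Whichever of $u$ and $w$ has the larger key can serve as $w$.
- Lines 2–3 either leave the key of $u$ unchanged, or raise it and leave $u$ unmarked.
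- Line 4 gives $u$ the key of the marked agent $v$. It applies only if $\mathit{key}(u)<\mathit{key}(v)\le \mathit{key}(w)$, so it does not demote $w$.
- If line 5 demotes $w=v$, then $u$ is a leader with $\mathit{key}(u)\ge \mathit{key}(w)$, and $u$ replaces $w$. ∎

Followers never become leaders. By Lemma 7, the protocol has therefore stabilized as soon as only one leader remains.

**Running time.** It suffices to follow two agents.

**Lemma 8.** *Let $a\ne b$ be agents, and let $1\le k<K$. Given any history up to $T_k$, with probability at least $1/8$, at least one of $a,b$ is a follower at time $T_{k+1}$.*

*Proof.* An agent's *ballot* is its flip in the first step that it initiates with its minute already at least $k$. It enters that step with $\mathit{tick}=1$.

The ballots of $a$ and $b$ occur almost surely, in two different steps after $T_k$. Whether a flip is a ballot is known before the coin is drawn. So with probability $1/4$, the ballot of $a$ is heads and that of $b$ is tails. By Lemma 3, with probability at least $1/4-1/8$, this happens and minute $k$ is calm.

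Suppose it does, and suppose both agents remain leaders through the three windows after $T_k$. No agent passes minute $k$ during these windows.

- By the end of the first window, every agent is in minute $k$.
- By the end of the second, $a$ has cast its ballot, so its key is $(k,1)$.
- By the end of the third, the key of $b$ is therefore $(k,1)$ too.

The mark of $b$ was cleared when it entered minute $k$. Line 1 has not set it since, because the ballot of $b$ is tails. So line 4 set it and made $b$ a follower, a contradiction. ∎

**Theorem 9.** *Let $p\in(0,1]$. Given one fair bit per interaction and the estimates $n',p'$, Algorithm 2 solves leader election under $\Gamma_s$ against every adaptive adversary. It uses $O(\log n\cdot\log(n/p))$ states and stabilizes in $O(p^{-1}n\log^2n)$ steps, with high probability and in expectation.*

*Proof.* There are $8S(K+1)=O(\log n\cdot\log(n/p))$ states.

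Apply Lemma 8 for $k=1,\dots,K-1$. Two given agents are both leaders at time $T_K$ with probability at most $(7/8)^{K-1}$. By Corollary 5, $T_K>4KD$ with probability at most $(2/3)^K$. Since $(7/8)^6<1/2$, the probability that the protocol has not stabilized by time $4KD=O(p^{-1}n\log^2n)$ is at most
$$\binom n2(7/8)^{K-1}+(2/3)^K\le n^2(7/8)^{K-1}\le n^{-\alpha}.$$

For the expectation, note that whenever two leaders meet, line 4 or line 5 demotes one of them. While there are $j\ge2$ leaders, such a meeting occurs in each step with probability at least $p\,j(j-1)/(n(n-1))$. From any history, the expected remaining time is thus at most
$$\sum_{j=2}^n\frac{n(n-1)}{p\,j(j-1)}<\frac{n^2}{p}.$$
The expected stabilization time is therefore at most $4KD+n^{-\alpha}\cdot n^2/p=O(p^{-1}n\log^2n)$. In particular, the protocol stabilizes with probability 1. ∎
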